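\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\LATE}{\mathrm{LATE}}

\title{\bf How Much Confounding Is Monotonicity Worth?\\ Sharp Exchange Rates for Sensitivity Analysis with Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{picchetti} measures the robustness of a Local Average Treatment Effect (LATE) with two parameters: the share of defiers and the $c$-dependence of the instrument. I determine how far the first can be dispensed with. Take a binary treatment, an excluded binary instrument with $P(Z=1)=1/2$, no covariates, and data that satisfy the testable inequalities of the LATE model. Every model with a $c$-dependent instrument and any share of defiers is observationally equivalent to one with no defiers, a $(c/2+1/4)$-dependent instrument, and the same marginal distributions of complier potential outcomes. An example with a binary outcome shows that the constant cannot be lowered. So a conclusion about the LATE that survives $c=1/4$ under monotonicity survives any share of defiers under independence. For the sign of the effect on a binary outcome, the sharp threshold is $1/6$. At these thresholds, some conclusions survive each relaxation separately and fail under an arbitrarily small joint one. On the odds scale I obtain sharp constants for every assignment probability. With discrete covariates the results hold cell by cell. No finite constant then exists for the unconditional LATE, and I give the exact worst-case error for outcomes in $[0,1]$.
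\end{abstract}

\section{Introduction}

An instrumental variable identifies the average effect for compliers if it is excluded from the outcome equation, is independent of potential outcomes and treatments, and moves no one away from treatment \citep{ia,air}. The last two conditions, independence and monotonicity, are usually examined one at a time. \citet{picchetti} relaxes them together. For a binary outcome he gives a breakdown frontier in the plane of $c$, which bounds the distance between the latent and observed propensity scores of the instrument, and $\pi_{def}$, the share of defiers. His frontier is a sufficient condition for robustness. It suggests a gradual trade-off between two quantities that are both measured in probability units.

I ask how far such a result can be strengthened. The strongest possible improvement would remove the restriction on defiers altogether. I show that this can be done at a price in confounding that does not depend on the share of defiers, and I find the smallest such price.

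To describe the results, suppose that there are no covariates, that $P(Z=1)=1/2$, and that the data satisfy the testable inequalities of the standard model. Suppose that confounding changes the odds of $Z=1$ by at most a factor $\Gamma$, which corresponds to $c=(\Gamma-1)/(2\Gamma+2)$. Then any pattern of defiance can be replaced by a monotone model with odds bound
\[
2\Gamma+1,
\]
without changing the data or the distribution of either potential outcome among compliers (Theorem \ref{thm:upper}). Even if the outcome is binary and only the LATE has to be matched, no smaller bound works for all data (Theorem \ref{thm:lower}). Both theorems cover every assignment probability, and the price falls when an observable measure of noncompliance is small.

The worst-case price is almost unrelated to the number of defiers. With an independent instrument, defiers who are as numerous as compliers cost $c=1/4$. Any positive cap on the ratio of defiers to compliers still costs at least $c=(\sqrt2-1)/2\approx0.207$, and Proposition \ref{prop:ratio} gives the exact price for each cap. So although $c$ and $\pi_{def}$ have the same units, they are not comparable uniformly over data distributions.

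It follows that the exact frontier is infinite except in an explicit window to the left of its horizontal intercept. The window cannot be shortened (Corollary \ref{cor:window}). For the sign of the effect on a binary outcome the price is only $\Gamma+1$, and this is also sharp (Proposition \ref{prop:sign}). The examples behind these lower bounds show that a joint analysis can be indispensable: a conclusion can survive every share of defiers, and separately survive $c=1/4$, yet fail when both violations are arbitrarily small (Corollary \ref{cor:joint}). Finally, I treat the Average Treatment Effect (ATE) and discrete covariates (Proposition \ref{prop:cov}).

\textbf{Related Literature:} This paper draws on three bodies of work. The first relaxes monotonicity while keeping independence. \citet{rr}, \citet{hlm}, \citet{noack} and \citet{tian} bound complier effects in the presence of defiers, and \citet{dc} gives conditions under which the Wald estimand keeps a causal meaning. \citet{zhu} constructs observationally equivalent models with and without a few defiers in which the LATE has opposite signs. My construction changes the confounding so that the LATE stays the same.

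The second relaxes independence. The odds bound is due to \citet{tan}, $c$-dependence to \citet{mp18}, and breakdown frontiers to \citet{mp20}. \citet{mpr} relate the two scales and distinguish marginal from joint versions. \citet{dy} allow a confounded instrument but not defiers. \citet{dmp} and \citet{ott} bound population effects without monotonicity. Lemma \ref{lem:box} uses latent propensity scores with two extreme values, a device familiar from \citet{dg}.

The third relaxes several assumptions at once. \citet{picchetti} is the closest work, and I use his sensitivity model. \citet{duarte} computes sharp bounds in discrete models when given proportions of units violate given assumptions. These papers bound a parameter within a relaxed model. To my knowledge, no earlier result shows that bounded confounding of the instrument can absorb unrestricted defiance, or finds the constant. The general idea of simulating one violation by another has a precedent in work on Bell inequalities \citep{bg}.

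\textbf{Outline of the paper:} Section 2 sets out the model. Section 3 gives the replacement theorem and the matching lower bounds. Section 4 applies them to the breakdown frontier, the sign of the LATE, the ATE and covariates. Section 5 concludes. The main proofs are in Appendix A and two auxiliary lemmas are in Appendix B.

\section{General Framework}

\subsection*{Setup}

The researcher knows the distribution $P$ of a real outcome $Y$, a binary treatment $D$ and a binary instrument $Z$. Write $p_z=P(Z=z)$. Covariates are absent until Section 4.3. A data generating process (DGP) is a distribution $Q$ of $(Y(0),Y(1),D(0),D(1),Z)$ under which $D=D(Z)$, $Y=Y(D)$ and $Z$ have distribution $P$. This notation imposes the exclusion restriction. Compliers ($co$) have $D(z)=z$ for both $z$, and defiers ($def$) have $D(z)=1-z$. Their shares are $\pi_{co}$ and $\pi_{def}$.

\textbf{Assumption 1:} $p_0,p_1>0$, $\mathbb{E}|Y|<\infty$ and $\pi_{co}>0$.

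Let $S(z)=(Y(D(z)),D(z))$ be what would be observed under assignment $z$, and let $\Gamma\ge1$.

\textbf{Assumption 2:} For each $z$ and every measurable set $B$,
\[
\Gamma^{-1}Q(S(z)\in B\mid Z=0)\le Q(S(z)\in B\mid Z=1)\le\Gamma\, Q(S(z)\in B\mid Z=0).
\]

By Bayes' rule, this says that the odds of $Z=1$ given $S(z)$ are within a factor $\Gamma$ of $p_1/p_0$. When $p_1=1/2$, it is exactly the $c$-dependence assumption of \citet{picchetti}, $|Q(Z=1\mid S(z))-p_1|\le c$, with
\begin{equation}\label{eq:scale}
\Gamma=\Gamma(c)=\frac{1+2c}{1-2c},\qquad 0\le c<\tfrac12 .
\end{equation}
For other values of $p_1$ and $c<\min\{p_0,p_1\}$, each of the two assumptions implies the other with a suitably enlarged parameter. I claim sharpness on the $c$ scale only for $p_1=1/2$.

Let $\cQ(\Gamma)$ be the set of DGPs that satisfy Assumptions 1 and 2. Let $\cQ_0(\Gamma)$ be the subset with no defiers. I write $\cQ^J(\Gamma)$ and $\cQ_0^J(\Gamma)$ for the smaller sets in which Assumption 2 holds for the pair $(S(0),S(1))$ jointly. All these sets depend on $P$.

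The last assumption defines the number $r>0$ that determines the price.

\textbf{Assumption 3:} One of the following holds for all measurable $B$ and all $d,z\in\{0,1\}$:
\begin{itemize}
\item[(a)] $P(Y\in B,D=d\mid Z=1-d)\le r\,P(Y\in B,D=d\mid Z=d)$;
\item[(b)] $Q(Y(d)\in B,\ def\mid Z=z)\le (r/\Gamma)\,P(Y\in B,D=d\mid Z=d)$.
\end{itemize}

Part (a) is the main case, and it restricts only the observed distribution. With $r=1$ it is the set of testable inequalities of the standard model \citep{bp,kitagawa}. Smaller values of $r$ describe stronger instruments. Part (b) is an alternative for a researcher who is willing to say that defiers are rare relative to each outcome level.

\subsection*{Target Parameters}

The main target is $\LATE(Q)=\mathbb{E}_Q[Y(1)-Y(0)\mid co]$. I say that $Q'$ \emph{replaces} $Q$ if both generate $P$ and, for $d=0,1$, the distribution of $Y(d)$ among compliers is the same under $Q'$ as under $Q$. The two DGPs then have the same LATE and the same complier quantile effects. The share of compliers may differ. Throughout, the infimum of an empty set is $+\infty$.

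\section{Replacing Defiers with Confounding}

Let $\omega=\max\{p_1/p_0,\,p_0/p_1\}$ and define
\begin{equation}\label{eq:price}
\Lambda^*=\Gamma+r\,(1+\omega\Gamma).
\end{equation}
When $p_1=1/2$, this reads $\Lambda^*+1=(\Gamma+1)(r+1)$.

\begin{theorem}\label{thm:upper}
Let $Q\in\cQ(\Gamma)$ satisfy Assumption 3. Then some $Q'\in\cQ_0(\Lambda^*)$ replaces $Q$. If $Q\in\cQ^J(\Gamma)$, then $Q'$ can be chosen in $\cQ_0^J(\Lambda^*)$.
\end{theorem}

Under Assumption 3(a), the identified set for the LATE with unrestricted defiers at $\Gamma$ is therefore contained in the identified set under monotonicity at $\Lambda^*$. Any valid bound or confidence set for the latter model is valid for the former.

The idea of the proof is as follows. A defier can be turned into an always-taker or a never-taker by changing the treatment that is not observed. The data do not change, but these two groups become unbalanced across the instrument arms. Moving some compliers into them restores the odds bound. However, compliers can be moved only at outcome values where such units exist, and this distorts the complier distributions. The proof undoes the distortion through the potential outcomes that compliers do not reveal. It shrinks the complier group by a common factor, chosen by the intermediate value theorem so that the construction is consistent in both arms.

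The next result shows that \eqref{eq:price} is the smallest possible price.

\begin{theorem}\label{thm:lower}
Fix $p_1\in(0,1)$, $\Gamma\ge1$, $r>0$ and $1\le\Lambda<\Lambda^*$. There are a distribution $P$ with a binary outcome that satisfies Assumption 3(a), and a DGP $Q\in\cQ^J(\Gamma)$, such that
\[
\inf_{Q'\in\cQ_0(\Lambda)}\LATE(Q')>\LATE(Q).
\]
If $r\le1$, then $\cQ_0(\Lambda)$ is nonempty and $Q$ has more compliers than defiers. If $r=1$ and the outcome may take three values, $\pi_{def}(Q)$ can also be made arbitrarily small.
\end{theorem}

So the constant is not improved by assuming a binary outcome, by asking only for the LATE, or by imposing the joint bound on $Q$. For $r\le1$, it is also not improved by Picchetti's assumption that compliers outnumber defiers. One might hope to gain much more by assuming that they outnumber defiers heavily. The next proposition gives the exact gain for an independent instrument.

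\begin{proposition}\label{prop:ratio}
Let $p_1=1/2$ and $0<\tau\le1$, and put $\Lambda_\tau=\max\{1+\sqrt2,\ 1+2\tau\}$. If Assumption 3(a) holds with $r=1$, then every $Q\in\cQ(1)$ with $\pi_{def}\le\tau\pi_{co}$ is replaced by some $Q'\in\cQ_0^J(\Lambda_\tau)$. For every $1\le\Lambda<\Lambda_\tau$, there are such $P$ and $Q$ with a binary outcome for which $\inf_{\cQ_0(\Lambda)}\LATE>\LATE(Q)$.
\end{proposition}

On the $c$ scale, the price is $\max\{(\sqrt2-1)/2,\ \tau/(2+2\tau)\}$. It equals zero without defiers, jumps to about $0.207$ for any positive cap, and rises only to $0.25$.

These lower bounds are worst cases over $P$, and the examples involve rare outcomes. Suppose instead that $P$ is fixed, $Y$ takes finitely many values, and every cell has positive probability. Then Assumption 3(b) holds with $r$ proportional to $\pi_{def}$, so the price tends to $\Gamma$ as defiers vanish. What converts into confounding at a uniform rate is the frequency of defiers relative to each outcome level.

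\section{Consequences for Treatment Effects}

\subsection{Breakdown Frontier}

Let $p_1=1/2$. The exact frontier for the conclusion $\LATE>\mu$ is
\[
BF^*(c)=\inf\{\pi_{def}(Q):\ Q\in\cQ(\Gamma(c)),\ \LATE(Q)\le\mu\}.
\]
Every valid frontier lies below $BF^*$. The value $+\infty$ means that the conclusion needs no restriction on defiers.

\begin{corollary}\label{cor:window}
Let $p_1=1/2$, let Assumption 3(a) hold, and let $c_0\in[0,1/2)$. If $\LATE>\mu$ throughout $\cQ_0(\Gamma(c_0))$, then
\[
BF^*(c)=+\infty\quad\text{whenever}\quad 0\le c\le c_0-r\,(\tfrac12-c_0).
\]
For every larger $c\in[0,1/2)$, there are a binary-outcome $P$ and a threshold $\mu$ that satisfy these hypotheses and have $BF^*(c)<\infty$.
\end{corollary}

Thus the trade-off between the two violations is confined to a window of width $r(1/2-c_0)$. Any valid analysis under monotonicity supplies a value of $c_0$. When $r=1$, the value $c_0=1/4$ is exactly what guarantees robustness to all defiers under independence.

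\subsection{The Sign of the LATE}

The price is lower if only the sign of the effect on a binary outcome is at stake, and it no longer depends on $p_1$.

\begin{proposition}\label{prop:sign}
Let $Y$ be binary, let $\mathbb{E}[Y\mid Z=1]>\mathbb{E}[Y\mid Z=0]$, and let Assumption 3(a) hold with $r\le1$. If some $Q\in\cQ(\Gamma)$ has $\LATE(Q)\le0$, then
\begin{equation}\label{eq:rr}
\max\left\{\frac{P(Y=1\mid Z=1)}{P(Y=1\mid Z=0)},\ \frac{P(Y=0\mid Z=0)}{P(Y=0\mid Z=1)}\right\}\le\Gamma+r,
\end{equation}
and some $Q'\in\cQ_0^J(\Gamma+r)$ has $\LATE(Q')=0$.

Conversely, for all $p_1$, $\Gamma$, $r\le1$ and $1\le\Lambda<\Gamma+r$, there is such a $P$ for which $\LATE>0$ throughout $\cQ_0(\Lambda)$, while some $Q\in\cQ^J(\Gamma)$ with an arbitrarily small share of defiers has $\LATE(Q)=0$.
\end{proposition}

Inequality \eqref{eq:rr} is a condition of the type introduced by \citet{cornfield}, with defiers adding $r$ to the strength of the confounder. The two lower bounds also show how misleading separate sensitivity analyses can be.

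\begin{corollary}\label{cor:joint}
Let $p_1=1/2$ and $0<\delta<1/2$. There are a threshold $\mu$ and a distribution $P$ with a three-valued outcome and a positive first stage, satisfying Assumption 3(a) with $r=1$, such that the conclusion $\LATE>\mu$
\begin{itemize}
\item[(i)] holds for $c=0$ and every share of defiers;
\item[(ii)] holds for $c=1/4$ and no defiers;
\item[(iii)] fails for a DGP with $c=\delta$ and $\pi_{def}\le\delta$.
\end{itemize}
The same is true with a binary outcome and $\mu=0$ if $1/4$ is replaced by $1/6$. Both statements become false for small $\delta$ if their constants are increased.
\end{corollary}

\subsubsection{Numerical Illustration}

Let $p_1=1/2$, and let $P(Y=y,D=d\mid Z=z)$ be as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$(y,d)$ & $(1,1)$ & $(0,1)$ & $(1,0)$ & $(0,0)$\\
\midrule
$z=1$ & 0.45 & 0.45 & 0.02 & 0.08\\
$z=0$ & 0.05 & 0.05 & 0.18 & 0.72\\
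\bottomrule
\end{tabular}
\end{center}
The Wald estimand is $0.3$, Assumption 3(a) holds with $r=1/9$, and the data allow a share of defiers of $0.1$ under independence. Picchetti's frontier for a positive effect is $0.47/(1+2c)-0.23/(1-2c)$ until it reaches zero at $c\approx0.171$. At $c=0.15$ it tolerates a share of defiers of $0.033$. By \eqref{eq:rr}, the effect is in fact positive for \emph{every} share of defiers when $\Gamma(c)<47/23-1/9$, which includes all $c\le0.158$.

The gain requires a conclusion that is fairly robust relative to $r$. In Picchetti's application to the same-sex instrument, the reported intercept is about $0.004$ and the first stage is small. There the window of Corollary \ref{cor:window} reaches $c=0$, and the corollary gives no improvement.

\subsection{The ATE and Covariates}

Now let $X$ have finite support, and impose Assumptions 1--3 given each value of $X$, with common $\Gamma$ and $r$. In this subsection, $\cQ(\Gamma)$ and $\cQ_0(\Lambda)$ refer to these conditional assumptions, and $\LATE$ is the average effect over all compliers.

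Theorem \ref{thm:upper} applies in each cell, with that cell's value of $\omega$. It reproduces all conditional LATEs at once. It may shrink the complier group by different factors in different cells, however, and this changes the unconditional LATE. Some change is unavoidable.

\begin{proposition}\label{prop:cov}
Let $\Lambda\ge\Gamma+r$, and define
\[
\Delta=2\,\frac{1-\sqrt{1-r/\Lambda}}{1+\sqrt{1-r/\Lambda}}.
\]
For every $Q\in\cQ(\Gamma)$ that satisfies Assumption 3, there is $Q'\in\cQ_0(\Lambda)$ with the same distribution of $(Y(0),Y(1),D,Z,X)$, and hence the same ATE whenever it exists. If $Y\in[0,1]$, this $Q'$ satisfies $|\LATE(Q')-\LATE(Q)|\le\Delta$.

Conversely, there is a DGP $Q$ with binary $X$ and $Y$ and an independent instrument, whose data satisfy Assumption 3(a), such that $\LATE(Q')\ge\LATE(Q)+\Delta$ for every $Q'\in\cQ_0(\Lambda)$. If $r<1$, it has more compliers than defiers in both cells.
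\end{proposition}

The exact worst-case error $\Delta$ is positive for every $\Lambda$, and it behaves like $r/(2\Lambda)$ for large $\Lambda$. So no finite amount of conditional confounding absorbs defiers for the unconditional LATE. I do not claim that $\Gamma+r$ is the smallest price for the ATE.

\section{Conclusion}

Within a covariate cell, and for data that satisfy the testable inequalities, monotonicity is worth a bounded amount of confounding. For a balanced instrument the exact worst-case price is $2\Gamma+1$ for the LATE, and $\Gamma+1$ for its sign when the outcome is binary. A researcher whose conclusion survives that much confounding under monotonicity can drop the share of defiers from the analysis at level $\Gamma$. Below these thresholds, the examples show that the two relaxations may have to be studied together. The sharp constant on the $c$ scale for an unbalanced instrument, and the sharp price for the ATE, remain open.

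\section*{Appendix A}

\subsection*{Notation}

Densities are taken with respect to the distribution of $Y$, or to counting measure when $Y$ is discrete. Relations between them hold almost everywhere. For $d\in\{0,1\}$, define
\[
\begin{array}{ll}
f_d:\ P(Y\in dy,\ D=d\mid Z=d), & g_d:\ P(Y\in dy,\ D=d\mid Z=1-d),\\
k_d:\ Q(Y(d)\in dy,\ co\mid Z=d), & l_d:\ Q(Y(d)\in dy,\ co\mid Z=1-d),\\
w_d:\ Q(Y(d)\in dy,\ def\mid Z=d), & v_d:\ Q(Y(d)\in dy,\ def\mid Z=1-d).
\end{array}
\]
These densities exist under Assumption 2. Assumption 3(a) says that $g_d\le rf_d$, and 3(b) says that $v_d,w_d\le rf_d/\Gamma$.

Call a unit with $D(0)=D(1)=d$ a \emph{$d$-stayer}. Among $d$-stayers, $Y(d)$ has density $f_d-k_d\ge0$ in arm $Z=d$ and $g_d-v_d\ge0$ in arm $Z=1-d$. The event $\{D(d)=d\}$ consists of compliers and $d$-stayers. The event $\{D(1-d)=d\}$ consists of defiers and $d$-stayers. Hence Assumption 2 is equivalent to the following, for $d=0,1$:
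\begin{equation}\label{eq:odds}
f_d/\Gamma\le l_d+g_d-v_d\le\Gamma f_d,\qquad g_d/\Gamma\le f_d-k_d+w_d\le\Gamma g_d .
\end{equation}
The density of $Q(Y(d)\in dy,\ co)$ is $t_d=p_dk_d+p_{1-d}l_d$. We have $\int k_d=\int l_{1-d}=Q(co\mid Z=d)$, and so
\[
\textstyle\int t_0=\int t_1=p_0\int k_0+p_1\int k_1=\pi_{co}.
\]
For the odds bound $\Lambda$ under discussion, put
\[
m_d=(f_d-\Lambda g_d)_+,\qquad M_d=f_d-g_d/\Lambda,\qquad\theta_0=1-r/\Lambda .
\]
Primes mark the densities of $Q'$. Lemmas \ref{lem:box} and \ref{lem:source} are proved in Appendix B.

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $\Lambda=\Lambda^*$. Fix $d$, drop it from the notation, and write $p=p_d$ and $q=p_{1-d}$. By \eqref{eq:price}, $\Lambda-\Gamma-r\ge r\Gamma p/q$. Therefore
\begin{align}
\theta_0(p+q/\Gamma)-(p+q/\Lambda)&=\frac{q}{\Gamma\Lambda}\Big(\Lambda-\Gamma-r-\frac{r\Gamma p}{q}\Big)\ge0,\label{eq:A}\\
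\theta_0(p+q\Lambda)-(p+q\Gamma)&=q(\Lambda-\Gamma-r)-\frac{rp}{\Lambda}\ge0.\label{eq:B}
\end{align}
Let $\theta\in[\theta_0,1]$. Lemma \ref{lem:source}, with \eqref{eq:A} and \eqref{eq:B}, gives
\begin{equation}\label{eq:range}
m/\Lambda\le\theta l\le\Lambda M,\qquad (p+q/\Lambda)\,m\le\theta t\le(p+q\Lambda)\,M .
\end{equation}

\textbf{Step 1: pointwise constraints.} Define
\[
k^\theta=\min\{\max\{\theta k,m\},M\},\qquad l^\theta=(\theta t-pk^\theta)/q .
\]
Then $m\le k^\theta\le M$ and $pk^\theta+ql^\theta=\theta t$. At each $y$ there are three cases.
\begin{enumerate}
\item If $m\le\theta k\le M$, then $k^\theta=\theta k$ and $l^\theta=\theta l$.
\item If $\theta k<m$, then $k^\theta=m$. So $l^\theta\le\theta l$, and \eqref{eq:range} gives $l^\theta\ge m/\Lambda$.
\item If $\theta k>M$, then $k^\theta=M$. So $l^\theta\ge\theta l$, and \eqref{eq:range} gives $l^\theta\le\Lambda M$.
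\end{enumerate}
By the first part of \eqref{eq:range}, $m/\Lambda\le l^\theta\le\Lambda M$ in every case.

If $Q\in\cQ^J(\Gamma)$, then $k/\Gamma\le l\le\Gamma k$. It follows that $k^\theta/\Lambda\le l^\theta\le\Lambda k^\theta$. This is immediate in case 1. In case 2, $k^\theta/\Lambda\le l^\theta\le\Gamma\theta k\le\Lambda k^\theta$. In case 3, $\Lambda k^\theta\ge l^\theta\ge\theta k/\Gamma\ge k^\theta/\Lambda$.

\textbf{Step 2: masses.} The function
\[
\Phi(\theta)=\sum_{d=0}^1p_d\int(k_d^\theta-\theta k_d)
\]
is continuous, because $|k_d^\theta-k_d^{\tilde\theta}|\le|\theta-\tilde\theta|\,k_d$. By Lemma \ref{lem:source}, $\theta_0k_d\le M_d$, so $k_d^{\theta_0}\ge\theta_0k_d$ and $\Phi(\theta_0)\ge0$. Also $k_d\ge m_d$, so $k_d^1\le k_d$ and $\Phi(1)\le0$. Choose $\theta$ with $\Phi(\theta)=0$. Then, for each $d$,
\[
\textstyle p_0\int k_0^\theta+p_1\int k_1^\theta=\theta\pi_{co}=p_d\int k_d^\theta+p_{1-d}\int l_d^\theta .
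\]
Hence $\int l_d^\theta=\int k_{1-d}^\theta$, and the complier mass is positive. Lemma \ref{lem:box}(ii) gives $Q'\in\cQ_0(\Lambda)$ with $t_d'=\theta t_d$ for both $d$. It lies in $\cQ_0^J(\Lambda)$ when $Q\in\cQ^J(\Gamma)$. After normalization, the complier distributions agree. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Replacing $(Y,D,Z)$ by $(1-Y,1-D,1-Z)$ preserves the assumptions and the LATE. So assume $p=p_1\ge q=p_0$. Since $\Lambda<\Lambda^*$, the identity in \eqref{eq:A} gives $(1-r/\Lambda)(p+q/\Gamma)<p+q/\Lambda$. Choose $\varepsilon\in(0,1/2)$ so small that $\rho=r(1-\varepsilon)$ satisfies
\begin{equation}\label{eq:fail}
(1-\rho/\Lambda)(p+q/\Gamma)<p+q/\Lambda .
\end{equation}
For $0<s\le1/(1+\rho)$, define $Q$ by the following conditional probabilities.
\begin{center}
\begin{tabular}{lccc}
\toprule
Group & $(Y(0),Y(1))$ & Given $Z=1$ & Given $Z=0$\\
\midrule
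complier & $(0,1)$ & $s\varepsilon$ & $s\varepsilon/\Gamma$\\
complier & $(0,0)$ & $s(1-\varepsilon)$ & $s(1-\varepsilon/\Gamma)$\\
defier & $(0,0)$ & $s\rho$ & $s\rho$\\
always-taker & $(1/2,1/2)$ & $1-s(1+\rho)$ & $1-s(1+\rho)$\\
\bottomrule
\end{tabular}
\end{center}
In each row the two probabilities are within a factor $\Gamma$. For the second row this uses $\varepsilon\le\Gamma/(\Gamma+1)$. So $Q\in\cQ^J(\Gamma)$, with $\pi_{co}=s$, $\pi_{def}=s\rho$ and $\LATE(Q)=\varepsilon(p+q/\Gamma)<1/2$.

The observed cells are
\begin{gather*}
f_1(1)=s\varepsilon,\qquad f_1(0)=s(1-\varepsilon),\qquad f_0(0)=s,\qquad g_1(0)=g_0(0)=s\rho,\\
f_1(1/2)=g_1(1/2)=1-s(1+\rho),
\end{gather*}
and all others are zero. If $s=1/(1+\rho)$, the outcome is binary and Assumption 3(a) holds. If $r=1$, Assumption 3(a) holds for every $s$, so $\pi_{def}$ can be made arbitrarily small. If $r\le1$, then $\rho<1$, so compliers outnumber defiers, and Lemma \ref{lem:box}(iii) shows that $\cQ_0(\Lambda)$ is nonempty.

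Let $Q'\in\cQ_0(\Lambda)$ and apply Lemma \ref{lem:box}(i). Since $f_0$ is concentrated at zero, all compliers have $Y(0)=0$. Since $g_1(1)=0$,
\[
t_1'(1)\ge(p+q/\Lambda)\,s\varepsilon .
\]
Moreover, $k_1'(0)+k_1'(1)\le M_1(0)+M_1(1)=s(1-\rho/\Lambda)$, and $\int l_1'=\int k_0'\le M_0(0)=s(1-\rho/\Lambda)$. Hence
\[
0<t_1'(0)+t_1'(1)\le s(1-\rho/\Lambda).
\]
The remaining compliers have effect $1/2$. Therefore
\[
\LATE(Q')\ge\min\left\{\frac{\varepsilon(p+q/\Lambda)}{1-\rho/\Lambda},\ \frac12\right\}.
\]
This bound does not depend on $Q'$, and by \eqref{eq:fail} it exceeds $\LATE(Q)$. \qed

\subsection*{Proof of Proposition \ref{prop:ratio}}

\subsubsection*{Validity}

Let $\Lambda=\Lambda_\tau$ and $e_d=f_d-g_d\ge0$. With $\Gamma=1$, \eqref{eq:odds} gives $k_d=e_d+w_d$ and $l_d=e_d+v_d$. Since $k_d\le f_d$, we have $w_d\le g_d$, and always $v_d\le g_d$. Thus $t_d=e_d+j_d$, where $j_d=(v_d+w_d)/2$ lies in $[0,g_d]$ and has mass $\pi_{def}$.

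Put $u=1-2\pi_{def}/(\Lambda\pi_{co})$. It lies in $[1/\Lambda,1]$ because $\Lambda\ge1+2\tau$. Define
\[
k_d'=e_d+(1-1/\Lambda)\,j_d,\qquad l_d'=u\,e_d+(u+1/\Lambda)\,j_d .
\]
All four functions have mass $\pi_{co}-\pi_{def}/\Lambda>0$, and $m_d\le e_d\le k_d'\le M_d$. Comparing coefficients gives $l_d'\ge k_d'/\Lambda$. It also gives $l_d'\le\Lambda k_d'$, because $u+1/\Lambda\le1+1/\Lambda\le\Lambda-1$ when $\Lambda\ge1+\sqrt2$. Lemma \ref{lem:box}(ii) yields $Q'\in\cQ_0^J(\Lambda)$ with $t_d'=(1+u)t_d/2$.

\subsubsection*{Sharpness}

If $\Lambda<1+2\tau$, use the binary example of Theorem \ref{thm:lower} with $\Gamma=1$ and $r=\tau$. It has $\pi_{def}/\pi_{co}=\rho<\tau$.

If $\Lambda<1+\sqrt2$, then $\Lambda-1/\Lambda<2$. Let $Z$ be independent of all potential quantities. Take a share $1-2\varepsilon$ of compliers with $(Y(0),Y(1))=(0,1)$, a share $\varepsilon$ of compliers with $(1,0)$, and a share $\varepsilon$ of defiers with $(1,0)$. Then
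\[
f_1(1)=f_0(0)=1-2\varepsilon,\qquad f_1(0)=g_1(0)=f_0(1)=g_0(1)=\varepsilon,
\]
the other cells are zero, and $1-\LATE(Q)=2\varepsilon/(1-\varepsilon)$.

For $Q'\in\cQ_0(\Lambda)$, Lemma \ref{lem:box}(i) gives $\pi_{co}(Q')\ge1-2\varepsilon$. It also shows that $t_1'(0)$ and $t_0'(1)$ are each at most $(1+\Lambda)(1-1/\Lambda)\varepsilon/2$. So
\[
1-\LATE(Q')=\frac{t_1'(0)+t_0'(1)}{\pi_{co}(Q')}\le\frac{(\Lambda-1/\Lambda)\,\varepsilon}{1-2\varepsilon}.
\]
For small $\varepsilon$, the right side is below $2\varepsilon/(1-\varepsilon)$, and $\pi_{def}/\pi_{co}=\varepsilon/(1-\varepsilon)<\tau$. \qed

\subsection*{Proof of Corollary \ref{cor:window}}

By \eqref{eq:scale}, $\Gamma(c)+1=1/(1/2-c)$. So for $\Gamma=\Gamma(c)$, the inequality $\Lambda^*\le\Gamma(c_0)$ is equivalent to $(1+r)(1/2-c_0)\le1/2-c$. This is the stated condition on $c$. If it holds, apply Theorem \ref{thm:upper}. If it fails, apply Theorem \ref{thm:lower} with $\Lambda=\Gamma(c_0)$ and set $\mu=\LATE(Q)$. \qed

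\subsection*{Proof of Proposition \ref{prop:sign}}

\subsubsection*{Validity}

Let $\Lambda=\Gamma+r$ and $P_z(y)=P(Y=y\mid Z=z)=f_z(y)+g_{1-z}(y)$. From \eqref{eq:odds} and $k_d\le f_d$,
\[
(p_d+p_{1-d}/\Gamma)(f_d-\Gamma g_d)\le t_d\le(p_d+p_{1-d}\Gamma)f_d .
\]
The condition $\LATE(Q)\le0$ is equivalent to $t_1(1)\le t_0(1)$, and also to $t_0(0)\le t_1(0)$. Since $p_0+p_1\Gamma=\Gamma(p_1+p_0/\Gamma)$, the first inequality gives $f_1(1)-\Gamma g_1(1)\le\Gamma f_0(1)$. That is, $f_1(1)\le\Gamma P_0(1)$. Adding $g_0(1)\le rf_0(1)\le rP_0(1)$ gives $P_1(1)\le\Lambda P_0(1)$. In the same way, the second inequality gives $P_0(0)\le\Lambda P_1(0)$.

Because $P_1(1)>P_0(1)$ and $P_0(0)>P_1(0)$, all four probabilities are positive. This proves \eqref{eq:rr}, and it shows that $\lambda=P_1/P_0$ takes values in $[1/\Lambda,\Lambda]$.

Put $n=f_1f_0-g_1g_0$, which is nonnegative because $r\le1$. Define
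\[
k_1'=l_0'=n/P_0,\qquad k_0'=l_1'=n/P_1 .
\]
Direct calculation gives $f_1-k_1'=\lambda g_1$ and $f_0-k_0'=g_0/\lambda$. Hence $m_d\le k_d'\le M_d$. Also $k_1'=\lambda l_1'$ and $l_0'=\lambda k_0'$, the masses match, and $t_1'=t_0'$. Lemma \ref{lem:box}(ii) therefore gives $Q'\in\cQ_0^J(\Lambda)$ with $\LATE(Q')=0$, provided that $n$ is not identically zero.

Suppose that $n\equiv0$. At $y=1$ we have $f_1-g_1>f_0-g_0\ge0$, so $f_1f_0=g_1g_0\le g_1f_0$ forces $f_0(1)=0$. Symmetrically, $f_1(0)=0$. Then $t_0(1)=t_1(0)=0$ and $\LATE(Q)=1$, a contradiction.

\subsubsection*{Sharpness}

For $0<\varepsilon\le1/(\Gamma+1+r)$, define $Q$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Group & $(Y(0),Y(1))$ & Given $Z=1$ & Given $Z=0$\\
\midrule
complier & $(1,1)$ & $\Gamma\varepsilon$ & $\varepsilon$\\
complier & $(0,0)$ & $1-(\Gamma+r)\varepsilon$ & $1-(1+r)\varepsilon$\\
defier & $(1,0)$ & $r\varepsilon$ & $r\varepsilon$\\
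\bottomrule
\end{tabular}
\end{center}
The odds bound for the second row reduces to $(\Gamma-1)(\Gamma+1+r)\varepsilon\le\Gamma-1$. So $Q\in\cQ^J(\Gamma)$, with $\LATE(Q)=0$ and $\pi_{def}=r\varepsilon$. The only nonzero values of $g_0$ and $g_1$ are $g_0(1)=g_1(0)=r\varepsilon$, while $f_0(1)=\varepsilon$ and $f_1(0)\ge\varepsilon$. Thus Assumption 3(a) holds. Also $P_1(1)=(\Gamma+r)\varepsilon>\varepsilon=P_0(1)$.

For $Q'\in\cQ_0(\Lambda)$, Lemma \ref{lem:box}(i) gives
\[
t_1'(1)-t_0'(1)\ge(p_1+p_0/\Lambda)\Gamma\varepsilon-(p_0+p_1\Lambda)(1-r/\Lambda)\varepsilon=(p_1+p_0/\Lambda)(\Gamma+r-\Lambda)\,\varepsilon .
\]
This is positive when $\Lambda<\Gamma+r$. \qed

\subsection*{Proof of Corollary \ref{cor:joint}}

Let $\Gamma=\Gamma(\delta)>1$ and $r=1$. Apply the three-valued example of Theorem \ref{thm:lower} with $\Lambda=3=\Gamma(1/4)<2\Gamma+1$ and $\pi_{def}\le\delta$, and set $\mu=\LATE(Q)$. This gives (ii) and (iii), and Corollary \ref{cor:window} gives (i). For the sign, use the example of Proposition \ref{prop:sign} with $\Lambda=2=\Gamma(1/6)<\Gamma+1$. Then (i) follows from the first part of that proposition with odds bound $1$. Both examples have more compliers than defiers in each arm, and their first stages are $s(1-\rho)>0$ and $1-2\varepsilon>0$.

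If (ii) holds with $c_0>1/4$, Corollary \ref{cor:window} rules out (iii) for $\delta\le2c_0-1/2$. In the sign case, (i) and Lemma \ref{lem:box}(iii) imply a positive reduced form. If (ii) holds with $c_0>1/6$, Proposition \ref{prop:sign} then rules out (iii) whenever $\Gamma(\delta)+1\le\Gamma(c_0)$. \qed

\subsection*{Proof of Proposition \ref{prop:cov}}

\subsubsection*{Validity}

Work within each cell of $X$. I change only the unobserved treatment $D(1-Z)$, so the distribution of $(Y(0),Y(1),D,Z,X)$ is preserved. For every defier, set $D(1-Z)=D$. Keep a complier with $Z=d$ and $Y(d)=y$ as a complier with probability $\min\{1,M_d(y)/k_d(y)\}$, and otherwise set $D(1-Z)=D$. By Lemma \ref{lem:source}, this probability lies in $[\theta_0,1]$.

The resulting $Q'$ has no defiers. It has $k_d'=\min\{k_d,M_d\}$ and $\theta_0l_d\le l_d'\le l_d$. By Lemma \ref{lem:source}, $m_d\le k_d'\le M_d$ and $m_d/\Lambda\le l_d'\le\Lambda M_d$. So $Q'\in\cQ_0(\Lambda)$ by Lemma \ref{lem:box}(i).

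Every complier in every cell is kept with probability between $\theta_0$ and $1$. An event that has probability $a$ among the old compliers therefore has probability at most $a/(a+\theta_0(1-a))$ among the new ones. Elementary maximization gives
\begin{equation}\label{eq:tv}
\max_{0\le a\le1}\left\{\frac{a}{a+\theta_0(1-a)}-a\right\}=\frac{1-\sqrt{\theta_0}}{1+\sqrt{\theta_0}}=\frac\Delta2,\qquad\text{attained at } a^*=\frac{\sqrt{\theta_0}}{1+\sqrt{\theta_0}}.
\end{equation}
So the two distributions of $(Y(0),Y(1))$ among compliers are within $\Delta/2$ in total variation. If $Y\in[0,1]$, Assumption 2 implies that complier effects lie in $[-1,1]$. The LATE therefore moves by at most $\Delta$.

\subsubsection*{Sharpness}

Let $Z$ be independent of $X$ and of all potential quantities. In cell $X=0$, everyone is a complier with $(Y(0),Y(1))=(0,1)$. In cell $X=1$, compliers and defiers have shares $1/(1+r)$ and $r/(1+r)$, and all have $(Y(0),Y(1))=(1,0)$. Assumption 3(a) holds in both cells. Choose $P(X=0)$ so that a fraction $a^*$ of all compliers is in cell $0$. Then $\LATE(Q)=2a^*-1$.

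Let $Q'\in\cQ_0(\Lambda)$ and apply Lemma \ref{lem:box}(i) in each cell. In cell $0$, everyone is still a complier, with effect $1$. In cell $1$, compliers have effect $-1$, and their share is at most $\theta_0/(1+r)$. By \eqref{eq:tv},
\[
\LATE(Q')\ge\frac{2a^*}{a^*+\theta_0(1-a^*)}-1=\LATE(Q)+\Delta .
\]
This completes the proof. \qed

\section*{Appendix B}

\begin{lemma}\label{lem:box}
Fix $P$ and $\Lambda\ge1$.
\begin{itemize}
\item[(i)] A DGP with no defiers satisfies Assumption 2 with bound $\Lambda$ if and only if its densities $k_d,l_d$ exist and satisfy
\begin{equation}\label{eq:box}
m_d\le k_d\le M_d,\qquad m_d/\Lambda\le l_d\le\Lambda M_d,\qquad d=0,1 .
\end{equation}
\item[(ii)] Let $k_d,l_d$ be any functions that satisfy \eqref{eq:box}, $\int k_d=\int l_{1-d}$ for $d=0,1$, and $\int(k_0+k_1)>0$. Then they are the complier densities of some DGP in $\cQ_0(\Lambda)$. If also $k_d/\Lambda\le l_d\le\Lambda k_d$ for $d=0,1$, the DGP can be chosen in $\cQ_0^J(\Lambda)$.
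\item[(iii)] If $g_d\le f_d$ for $d=0,1$ and the first stage is positive, then $\cQ_0^J(1)$ contains a DGP whose LATE is the Wald estimand.
\end{itemize}
\end{lemma}

\textbf{Proof:} For (i), set $v_d=w_d=0$ in \eqref{eq:odds}, with $\Lambda$ in place of $\Gamma$, and use $k_d,l_d\ge0$.

For (ii), fill arm $Z=z$ with three groups:
\begin{itemize}
\item $z$-stayers whose $Y(z)$ has density $f_z-k_z$;
\item $(1-z)$-stayers whose $Y(1-z)$ has density $g_{1-z}$;
\item compliers whose $(Y(z),Y(1-z))$ follows any coupling of $k_z$ and $l_{1-z}$.
\end{itemize}
The coupling exists because the two masses agree. Set $Y(0)=Y(1)$ for stayers. The total mass is $\int f_z+\int g_{1-z}=1$, and the observed distribution is $P$. Part (i) then applies.

For the joint bound, note that the stayer densities $f_d-k_d$ and $g_d$ are already within a factor $\Lambda$ of each other. It remains to choose the couplings. If $\Lambda=1$, use the same coupling in both arms. If $\Lambda>1$, define the nonnegative functions
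\[
a_d=\frac{\Lambda k_d-l_d}{\Lambda^2-1},\qquad b_d=\frac{\Lambda l_d-k_d}{\Lambda^2-1}.
\]
Then $k_d=\Lambda a_d+b_d$, $l_d=a_d+\Lambda b_d$ and $\int a_d=\int b_{1-d}$. Let $A$ and $B$ be measures for $(Y(1),Y(0))$ with marginals $(a_1,b_0)$ and $(b_1,a_0)$, respectively. Give compliers the measure $\Lambda A+B$ in arm $1$ and $A+\Lambda B$ in arm $0$. These measures have the required marginals and are within a factor $\Lambda$ of each other.

For (iii), apply (ii) with $\Lambda=1$ and $k_d=l_d=f_d-g_d$. Each of these functions has mass equal to the first stage. \qed

\begin{lemma}\label{lem:source}
Let $Q\in\cQ(\Gamma)$ satisfy Assumption 3, and let $\Lambda\ge\Gamma+r$. Then $\theta_0\ge\Gamma/\Lambda$, and for $d=0,1$,
\[
0\le m_d\le M_d,\qquad m_d\le k_d\le M_d/\theta_0,\qquad m_d/\Gamma\le l_d\le\Gamma M_d/\theta_0 .
\]
\end{lemma}

\textbf{Proof:} The bound on $\theta_0$ is a restatement of $\Lambda\ge\Gamma+r$. Drop the index $d$. From \eqref{eq:odds}, $k\ge f-\Gamma g$ and $l\ge(f-\Gamma g)/\Gamma$. Since $k,l\ge0$ and $\Lambda\ge\Gamma$, the lower bounds follow.

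Put $h=f-(g-rf)_+/\Gamma$. I claim that $k\le h$ and $l\le\Gamma h$.

Under Assumption 3(a), $h=f$. The claim then follows from $k\le f$ and $l\le\Gamma f-(g-v)\le\Gamma f$.

Under Assumption 3(b), \eqref{eq:odds} gives $f-k\ge g/\Gamma-w\ge(g-rf)/\Gamma$. Together with $f-k\ge0$, this gives $k\le h$. Likewise $g-v\ge(g-rf)_+$, so $l\le\Gamma f-(g-v)\le\Gamma h$.

Finally, $\theta_0/\Gamma\ge1/\Lambda$ implies
\[
\theta_0h\le f-\frac{rf+(g-rf)_+}{\Lambda}\le f-\frac g\Lambda=M .
\]
This proves the upper bounds. It also gives $M\ge\theta_0k\ge0$. Since $M\ge f-\Lambda g$ as well, $M\ge m$. \qed

\end{document}
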